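# Structure-Agnostic Treatment Effect Estimation under Arbitrary Overlap: Minimax Rates and Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Double machine learning turns black-box estimates of an outcome regression and a propensity score, with errors $\varepsilon$ and $\delta$, into a treatment effect estimate with error of order $\varepsilon\delta+n^{-1/2}$. This rate is known to be optimal when the propensity score is bounded away from zero. We determine the structure-agnostic minimax risk without that restriction. The characterization holds up to universal constants for every overlap profile, every sample size and four standard ways of measuring the errors. For mean-square errors, it shows that the product rate holds only under strict overlap, and it gives the exponents that replace the usual $n^{-1/4}$ requirement. We then ask whether the optimum can be reached without knowing the errors or the overlap. If the outcome error is measured on treated units and is at least $n^{-1/2}$, one estimator with no tuning parameter is optimal over all classes simultaneously. It is also asymptotically efficient when the efficiency bound is finite and the minimax bias is negligible. If the outcome error is measured on the whole population, every estimator pays a polynomial price for adaptation.

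## 1 Introduction

Causal inference, off-policy evaluation and risk estimation under covariate shift share a basic task: estimating the mean of an outcome that is observed only on a selected part of the population. In current practice, the selection mechanism and the outcome regression are fitted by general-purpose learning algorithms, about which little is known beyond their prediction errors. The *structure-agnostic* framework of Balakrishnan et al. (2023) asks how accurately the mean can be estimated from this information alone.

We observe $n$ independent copies of $(X,A,Y)\sim P$. The covariate $X$ lies in an uncountable standard Borel space $\mathcal X$, and $A\in\{0,1\}$ indicates treatment. The outcome $Y\in[0,1]$ is recorded only when $A=1$, and is set to zero otherwise. Write
$$
e(x)=P(A=1\mid X=x)>0,\qquad \mu(x)=\mathbb E[Y\mid A=1,X=x],\qquad \psi(P)=\mathbb E[\mu(X)].
$$
Under unconfoundedness, $\psi$ is the mean outcome under treatment, and the average treatment effect is a difference of two such means.

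We are also given *pilots* $\hat e,\hat\mu:\mathcal X\to[0,1]$, which are fitted on separate data and treated as fixed. Let $\mathbb P_n$ denote the sample average. The doubly robust estimator (Robins et al., 1994), clipped at level $\tau\in(0,\infty]$, is
$$
\hat\psi_\tau=\mathbb P_n\Big[\hat\mu(X)+\frac{A\,(Y-\hat\mu(X))}{\hat e(X)\vee\tau}\Big].\tag{1}
$$
Suppose that $\hat\mu$ and $\hat e$ have $L^2$ errors $\varepsilon$ and $\delta$. Under *strict overlap*, meaning that $e$ is bounded away from zero, this estimator attains error $O(\varepsilon\delta+n^{-1/2})$. Pilots of accuracy $n^{-1/4}$ therefore give the parametric rate (Chernozhukov et al., 2018). Jin and Syrgkanis (2025) proved that no estimator improves on this bound.

Strict overlap fails already in a logistic model with Gaussian covariates. The difficulty is a mismatch of scales. Up to a constant, $e$ is the density ratio of the treated population to the pooled population. It is thus a *relative density ratio* (Yamada et al., 2013), which is bounded, and a classifier controls its error. The estimator needs the unbounded ratio $1/e$, and inversion magnifies that error. Sufficient conditions for clipped estimators are available (Dorn, 2025). To our knowledge, the structure-agnostic minimax rate has remained open, even when $e(X)$ has a polynomial lower tail.

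This paper makes three contributions.

1. We determine the minimax risk for an arbitrary overlap profile, up to universal constants. It is attained by (1) at an explicit level that depends on the profile and on the pilot errors.

2. We show that normalizing the weights within dyadic strata of $\hat e$ removes the need to know these quantities, when the outcome error is measured on treated units. We also prove that this estimator is efficient under a condition that matches the lower bound.

3. We show that such adaptation is impossible when the outcome error is measured on the whole population. The two ways of measuring the error are equivalent under strict overlap.

Section 2 states the results, and Section 3 compares them with earlier work. The proofs are in Section 4, and the Appendix contains five supporting lemmas.

## 2 Main Results

We write $\Delta=\mu-\hat\mu$ and $\mathbb E[f;S]=\mathbb E[f\mathbf 1_S]$. Norms of functions on $\mathcal X$ are taken under the covariate law $P_X$.

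### 2.1 The Minimax Risk

We describe overlap by a distribution function that bounds the lower tail of the propensity score.

**Assumption 1 (Overlap profile).** Let $T$ be a random variable with values in $(0,1/4]$ and distribution function $F$. For all $t$, we have $P(e(X)\le t)\le F(t)$.

No regularity is required of $F$. A constant $T$ gives strict overlap, and $F(t)=\min\{1,(4t)^\gamma\}$ gives the usual polynomial tail condition. Every law $P$ satisfies the assumption with $T=\min\{e(X),1/4\}$.

**Assumption 2 (Pilot accuracy).** For some $\varepsilon,\delta\in[0,1]$ and a triple $(p,\alpha,\kappa)$ in Table 1,
$$
\|e^\alpha\Delta\|_p\le\varepsilon,\qquad \|e^\kappa-\hat e^\kappa\|_p\le\delta .
$$

| Model | $(p,\alpha,\kappa)$ | Outcome error | Propensity error |
|---|---|---|---|
| marginal | $(2,0,1)$ | $\lVert\Delta\rVert_2$ | $\lVert e-\hat e\rVert_2$ |
| treated | $(2,\frac12,1)$ | $\lVert\sqrt e\,\Delta\rVert_2$ | $\lVert e-\hat e\rVert_2$ |
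| Hellinger | $(2,\frac12,\frac12)$ | $\lVert\sqrt e\,\Delta\rVert_2$ | $\lVert\sqrt e-\sqrt{\hat e}\rVert_2$ |
| uniform | $(\infty,0,1)$ | $\lVert\Delta\rVert_\infty$ | $\lVert e-\hat e\rVert_\infty$ |

*Table 1: The four error models.*

The marginal model is the usual structure-agnostic one, and uniform errors are used by Dorn (2025). The other two models describe what risk minimization controls directly. Indeed, $\|\sqrt e\,\Delta\|_2^2$ is the excess squared loss on the observed outcomes, while $\|e-\hat e\|_2^2$ is the excess Brier loss. The excess logarithmic loss bounds $\|\sqrt e-\sqrt{\hat e}\|_2^2$.

Fix a model and a profile. For given pilots, let $\mathcal P(\varepsilon,\delta)$ be the set of laws satisfying both assumptions. The minimax risk is
$$
R_n(\varepsilon,\delta)=\sup_{\hat e,\hat\mu}\ \inf_{\hat\psi}\ \sup_{P\in\mathcal P(\varepsilon,\delta)}\mathbb E_P|\hat\psi-\psi(P)|,
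$$
where the estimator may depend on the pilots, the profile and the radii.

Two quantities govern this risk. Let $u$ and $v$ range over $[0,1]$-valued random variables defined jointly with a copy of $T$, and set
$$
\begin{aligned}
B&=\sup\big\{\mathbb E[uv]:\ \|T^\alpha u\|_p\le\varepsilon,\ \|T^\kappa v\|_p\le\delta\big\},\\
V&=\sup\big\{\mathbb E[u]:\ \|T^\alpha u\|_p\le\varepsilon,\ \mathbb E[Tu^2]\le 1/n\big\}.
\end{aligned}\tag{2}
$$
Here $u$ represents an error in the outcome regression, and $v$ a relative error in the propensity score. The term $B$ measures the bias that the two errors can produce together. The term $V$ measures the effect of outcome errors too rarely observed to be detected.

To specify the clipping level, define
$$
\begin{aligned}
&\tau_1=\inf\{t>0:t^{2\kappa}F(t)\ge\delta^2\}, && g(t)=\min\{tF(t),\,t^{1-2\alpha}\varepsilon^2\} &&\text{if }p=2,\\
&\tau_1=\delta, && g(t)=\varepsilon^2\,tF(t) &&\text{if }p=\infty .
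\end{aligned}
$$
Let $\tau_2=\inf\{t>0:g(t)\ge1/n\}$, with $\inf\emptyset=\infty$.

**Theorem 1.** *In each of the four models, for every $F$, $n$, $\varepsilon$ and $\delta$,*
$$
\tfrac1{32}\max\{B,V,n^{-1/2}\}\le R_n(\varepsilon,\delta)\le 21B+6V+n^{-1/2}.
$$
*The upper bound is attained, for all pilots, by $\hat\psi_\tau$ with $\tau=\tau_1\vee\tau_2$. The lower bound $\max\{B,V\}/32$ holds for any pilots and any known nonatomic $P_X$ such that $\hat\mu\in[1/4,3/4]$ and $\hat e(X)$ has the law of $2T$.*

For $p=2$, the product rate characterizes strict overlap. If $T\ge t$, the Cauchy–Schwarz inequality gives $B\le\varepsilon\delta\,t^{-\alpha-\kappa}$. Conversely, suppose $F(t)>0$ with $t\le1/4$. Taking $u=v=\mathbf 1\{T\le t\}$ gives $B\ge\varepsilon\delta\,t^{-\alpha-\kappa}$ at $\varepsilon=t^\alpha\sqrt{F(t)}$ and $\delta=t^\kappa\sqrt{F(t)}$. Hence $R_n=O(\varepsilon\delta+n^{-1/2})$ holds uniformly in $(n,\varepsilon,\delta)$ if and only if $T$ is bounded away from zero.

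For polynomial profiles the rates are explicit. For $r\ge1$, put
$$
\Lambda_a(r)=\begin{cases}r^{(1-a)/2},&a<1,\\ (1+\log r)^{1/2},&a=1,\\ 1,&a>1.\end{cases}
$$

**Corollary 1.** *Let $F(t)=\min\{1,(4t)^\gamma\}$ with $\gamma>0$, and let $\varepsilon\ge n^{-1/2}$ and $\delta>0$. With constants depending only on $\gamma$,*
$$
R_n(\varepsilon,\delta)\asymp B+n^{-1/2}\Lambda_\gamma(1/\tau_2),
$$
*where*
$$
\frac1{\tau_2}\asymp\begin{cases}\min\{n^{1/(\gamma+1)},n\varepsilon^2\}&\text{(marginal)},\\ n^{1/(\gamma+1)}&\text{(treated, Hellinger)},\\ (n\varepsilon^2)^{1/(\gamma+1)}&\text{(uniform)}.\end{cases}
$$
*In the uniform model, $B\asymp\varepsilon\delta\,\Lambda_\gamma(1/\delta)^2$. In the other three, with $x=\varepsilon^{2\gamma/(\gamma+2\alpha)}$ and $y=\delta^{2\gamma/(\gamma+2\kappa)}$,*
$$
B\asymp\begin{cases}x\,\Lambda_{2\alpha/\gamma}(y/x),&x\le y,\\ y\,\Lambda_{2\kappa/\gamma}(x/y),&y\le x.\end{cases}
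$$

Table 2 specializes the corollary to equal radii and $\gamma>1$, where the semiparametric variance bound is finite. Even in this range, mean-square accuracy $n^{-1/4}$ is insufficient. For instance, at $\gamma=2$ the treated model requires accuracy $n^{-2/5}$.

| Model | Order of $R_n(\delta,\delta)$ | $R_n\asymp n^{-1/2}$ if and only if |
|---|---|---|
| marginal | $\delta^{(2\gamma+2)/(\gamma+2)}+n^{-1/2}$ | $\delta\lesssim n^{-(\gamma+2)/(4\gamma+4)}$ |
| treated | $\delta^{(2\gamma+1)/(\gamma+2)}+n^{-1/2}$ | $\delta\lesssim n^{-(\gamma+2)/(4\gamma+2)}$ |
| Hellinger | $\delta^{2\gamma/(\gamma+1)}+n^{-1/2}$ | $\delta\lesssim n^{-(\gamma+1)/(4\gamma)}$ |
| uniform | $\delta^2+n^{-1/2}$ | $\delta\lesssim n^{-1/4}$ |

*Table 2: Minimax rates for $\varepsilon=\delta\ge n^{-1/2}$ and $\gamma>1$.*

Theorem 1 also settles the two-arm problem. If each arm has its own profile and outcome radius, and the propensity radius is common, the minimax risk for the average treatment effect has the order of the sum of the two risks. The upper bound follows arm by arm. For the lower bound, set the other arm's outcomes and outcome pilot to zero. Our constructions have $e,\hat e\le3/4$ and $\|e-\hat e\|_p\le\delta$, so they satisfy that arm's assumptions as well.

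### 2.2 Adaptation

The level in Theorem 1 depends on quantities that are rarely known, and no level depending only on $n$ and $F$ can replace it. To see this, take the treated model with a polynomial profile and $\gamma>1$. Both $\mathcal P(1,0)$ and $\mathcal P(n^{-1/2},1)$ have minimax risk of order $n^{-1/2}$.

- In the first class, let $e=\hat e$ have law $F$, with $\hat\mu=0$ and $\mu=1$. The absolute bias of $\hat\psi_\tau$ is at least $F(\tau/2)/2$.
- In the second class, let $e=1$, $\hat e=\hat\mu=0$ and $\mu=n^{-1/2}$. The bias is $n^{-1/2}(1/\tau-1)$.

For every $\tau$, one of these is at least a constant multiple of $n^{-\gamma/(2\gamma+2)}$.

We therefore let the observed treatments limit the weights. Put $t_k=2^{-k}$ and define the strata
$$
S_0=\{\hat e=0\},\qquad S_k=\{t_k<\hat e\le2t_k\}\quad(k\ge1).
$$
Let $N_k$ be the number of observations in $S_k$, and $M_k$ the number of treated ones. For $k\ge1$ and $M_k\ge1$, set
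$$
\hat\theta_k=\frac{\mathbb P_n[\mathbf 1_{S_k}A(Y-\hat\mu)/\hat e]}{\mathbb P_n[\mathbf 1_{S_k}A/\hat e]},
$$
and set $\hat\theta_k=0$ otherwise. The *stratified estimator* is
$$
\hat\psi_{\rm str}=\mathbb P_n\hat\mu+\sum_k\frac{N_k}{n}\hat\theta_k .\tag{3}
$$
It has no tuning parameter and takes one pass over the data. Let $V_0$ denote the value of $V$ at $\varepsilon=1$.

**Theorem 2.** *In the treated, Hellinger and uniform models, for all pilots and every $F$, $n$, $\varepsilon$ and $\delta$,*
$$
\sup_{P\in\mathcal P(\varepsilon,\delta)}\mathbb E_P|\hat\psi_{\rm str}-\psi(P)|\le120\,(B+V_0).
$$
*In the treated and Hellinger models with $\varepsilon\ge n^{-1/2}$, the right-hand side is at most a universal constant times $R_n(\varepsilon,\delta)$.*

The theorem can be applied to each $P$ with its own profile and its actual pilot errors, raising $\varepsilon$ to $n^{-1/2}$ if necessary. In the uniform model, the bound is rate optimal whenever $\mathbb E[1/T]<\infty$, because $V_0^2\le\mathbb E[1/T]/n$.

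The same estimator attains the semiparametric variance bound of Hahn (1998). Let $\varphi=\mu(X)+A(Y-\mu(X))/e(X)$.

**Theorem 3.** *Fix a law $P$ that satisfies Assumption 1 and $\mathbb E[1/e]<\infty$. Consider a sequence of pilots satisfying Assumption 2 in the treated, Hellinger or uniform model. If $\varepsilon\to0$, $\delta\to0$ and $\sqrt n\,B\to0$, then*
$$
\hat\psi_{\rm str}=\mathbb P_n\varphi+o_P(n^{-1/2}),\qquad \sqrt n\,(\hat\psi_{\rm str}-\psi)\Rightarrow N(0,\operatorname{Var}\varphi).
$$

In the other direction, Theorem 1 shows that no estimator has risk $O(n^{-1/2})$ uniformly over pilots and laws when $\sqrt n\,B\to\infty$.

The marginal model is excluded from Theorem 2 for a reason that applies to every estimator.

**Theorem 4.** *Consider the marginal model with $F(t)=\min\{1,(4t)^\gamma\}$ and $\gamma>1$. Let $\eta=n^{-(\gamma+2)/(4\gamma+4)}$. Then $R_n(1,0)\asymp R_n(\eta,\eta)\asymp n^{-1/2}$. Nevertheless, for all large $n$ there are pilots for which*
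$$
\inf_{\hat\psi}\ \sup_{P\in\mathcal P(1,0)\cup\mathcal P(\eta,\eta)}\mathbb E_P|\hat\psi-\psi(P)|\ \ge\ c_\gamma\, n^{-\frac12+\frac1{2(\gamma+1)^2}},
$$
*where $c_\gamma>0$ depends only on $\gamma$.*

Thus an estimator that has the parametric rate whenever the propensity pilot is exact must be polynomially suboptimal for some approximate pilots.

## 3 Related Works and Discussions

### 3.1 Structure-Agnostic Estimation

Balakrishnan et al. (2023) introduced the framework and proved that first-order debiasing is optimal for several functionals. Jin and Syrgkanis (2025) established the product rate for treatment effects, and Bonvini et al. (2024) studied models that add smoothness. These treatment effect results assume strict overlap. Theorem 1 recovers the product rate for constant $T$, gives its dependence on the overlap constant, and covers all other profiles.

Our lower bounds follow the method of these papers and of Robins et al. (2009), which hides random perturbations on a fine partition. For Theorem 1, we choose the size of the perturbation at each propensity level through (2). Theorem 4 uses an asymmetric perturbation, in which rare units have a much larger propensity than their neighbors.

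### 3.2 Weak Overlap and Unbounded Weights

Khan and Tamer (2010) showed that weak overlap can rule out regular estimation. Crump et al. (2009) respond by changing the target population, and Ma and Wang (2020) analyze trimmed weighting estimators. The closest work is that of Dorn (2025). Under polynomial tails, it gives sufficient conditions on uniform pilot errors for thresholded doubly robust estimators to yield valid Wald intervals. Our results provide lower bounds over all estimators, allow mean-square errors and arbitrary tails, and remove the threshold. Dorn also treats inference when the variance bound is infinite, which we do not. Recent work on extrapolation (Orihara et al., 2026; arXiv:2612.45279) draws on additional modeling structure and addresses a different question.

The quantity $V$ is a modulus of continuity in the sense of Donoho (1994). Its role when the design or the propensity is known is well established: see Armstrong and Kolesár (2021), Ma et al. (2022) and Mou et al. (2023). The new part of Theorem 1 is the term $B$, together with the fact that one clipping level attains both terms.

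For unbounded density ratios, Liu et al. (2026) truncate an estimated relative ratio at a level tied to its $L^2$ error, invert it, and split the resulting error at that level. The upper bound in Theorem 1 uses this technique. We bound the error of the weights against bounded outcome errors, and compare each piece with a feasible point of (2), which makes the bound sharp.

The estimator (3) combines subclassification (Rosenbaum and Rubin, 1984) with normalized weights (Hájek, 1971). Wang et al. (2016) stabilize weights by fine subclassification, and van der Laan et al. (2025) do so by isotonic calibration. Our contribution is the dyadic form and its simultaneous optimality. Keeping the weights $1/\hat e$ inside each stratum avoids discretization bias, and dyadic strata keep these weights within a factor of two of each other.

### 3.3 Future Work

We assume bounded outcomes and pilots fitted on separate data, and we have not optimized the constants. Theorem 2 leaves adaptation open in two cases with $\mathbb E[1/T]=\infty$: radii $\varepsilon<n^{-1/2}$, and vanishing $\varepsilon$ in the uniform model. Theorem 4 proves a polynomial price for adaptation in the marginal model, but does not show that its exponent is exact.

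## 4 Proofs of Main Results

The upper bounds are proved by splitting the error and bounding each part by a feasible point of (2). Lemma 1 allows this comparison to be made with $e(X)$ in place of $T$.

We repeatedly use the relative error
$$
z=\frac{|e-\hat e|}{e\vee\hat e}\in[0,1].
$$
For $\kappa\in\{1/2,1\}$, we have $(e\vee\hat e)^\kappa z\le2|e^\kappa-\hat e^\kappa|$. Assumption 2 therefore gives
$$
\|e^\kappa z\|_p\le2\delta.\tag{4}
$$

### 4.1 Proof of Theorem 1 and Corollary 1

Let $\tau=\tau_1\vee\tau_2>0$ and $G=\{e>2(\hat e\vee\tau)\}$. The bias of $\hat\psi_\tau$ is $\mathbb E[(e/(\hat e\vee\tau)-1)\Delta]$, and
$$
\Big|\frac e{\hat e\vee\tau}-1\Big|\le\mathbf 1\{e<\tau\}+2z+\frac e\tau\mathbf 1_G .\tag{5}
$$
Indeed, the left side is at most $1$ when $e<\tau$, and at most $e/\tau$ on $G$. At all other points, $|e-\hat e\vee\tau|\le|e-\hat e|$ and $e\vee\hat e\le2(\hat e\vee\tau)$.

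The first proposition handles the propensities below the clipping level.

**Proposition 1.** *We have $\mathbb E[|\Delta|;e<\tau]\le B+V$.*

*Proof.* For $t<\tau_1$, Assumption 1 and the definition of $\tau_1$ give $\|e^\kappa\mathbf 1\{e\le t\}\|_p\le\delta$. By Lemma 1(b), $\mathbb E[|\Delta|;e\le t]\le B$.

For $t<\tau_2$, the two assumptions give $\mathbb E[e\Delta^2;e\le t]\le g(t)<1/n$. By Lemma 1(c), $\mathbb E[|\Delta|;e\le t]\le V$. Let $t$ increase to $\tau_1$ and to $\tau_2$, respectively. ∎

The second proposition handles the units whose weights are much too large.

**Proposition 2.** *If $\tau<\infty$, then $\mathbb E[e/\tau;G]\le16F(\tau)$ and $\mathbb E[(e/\tau)|\Delta|;G]\le16B$.*

*Proof.* On $G$ we have $e-\hat e>e/2>\tau$. Thus $G$ is null if $p=\infty$ or $\delta=0$.

Otherwise, put $s=\delta^2\tau^{-2\kappa}$. Since $\tau\ge\tau_1$ and $F$ is right-continuous, $s\le F(\tau)$. On $G$ we have $z>1/2$, so (4) gives $\|e^\kappa\mathbf 1_G\|_2\le4\delta$. Also, $e/\tau>1$ on $G$, $2\kappa\ge1$ and $\alpha+\kappa\ge1$. Hence
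$$
\begin{aligned}
\mathbb E[e/\tau;G]&\le\mathbb E[(e/\tau)^{2\kappa};G]\le16s,\\
\mathbb E[(e/\tau)|\Delta|;G]&\le\mathbb E[(e/\tau)^{\alpha+\kappa}|\Delta|;G]\le4\varepsilon\tau^{-\alpha}\sqrt s ,
\end{aligned}
$$
where the last step is Cauchy–Schwarz.

Choose an event $S\subseteq\{T\le\tau\}$ of probability $s$, enlarging the probability space if needed. The pair
$$
u=\min\{1,\varepsilon\tau^{-\alpha}/\sqrt s\}\,\mathbf 1_S,\qquad v=\mathbf 1_S
$$
is feasible in (2). Therefore $B\ge\min\{s,\varepsilon\tau^{-\alpha}\sqrt s\}$. Since $|\Delta|\le1$, both claims follow. ∎

We next prove the lower bounds.

**Proposition 3.** *Let $P_X$ be nonatomic, let $\hat\mu\in[1/4,3/4]$, and let $T=\hat e(X)/2$ have law $F$. Every estimator has worst-case risk at least $\max\{B,V\}/32$ over the laws in $\mathcal P(\varepsilon,\delta)$ with covariate law $P_X$.*

*Proof.* We use binary outcomes. Let $P_*$ be the law with $(e,\mu)=(\hat e,\hat\mu)$, which belongs to the class. By Lemma 1(a), the variables in (2) may be taken to be functions of $T$, and hence of $X$.

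Let $(u,v)$ be feasible for $B$. For a uniform sign $\omega$, define
$$
e_\omega=T(2+\omega v),\qquad \mu_\omega=\hat\mu-\frac{\omega u}{4(2+\omega v)} .
$$
These functions satisfy
$$
T\le e_\omega\le3T,\qquad |\mu_\omega-\hat\mu|\le u/4,\qquad |e_\omega^\kappa-\hat e^\kappa|\le T^\kappa v .
$$
Any measurable assignment of signs to points therefore gives a law in $\mathcal P(\varepsilon,\delta)$. Averaging over the sign gives
$$
\mathbb E_\omega e_\omega=\hat e,\qquad \mathbb E_\omega[e_\omega\mu_\omega]=\hat e\hat\mu,\qquad \mathbb E_\omega\mu_\omega-\hat\mu=\frac{uv}{4(4-v^2)}\ge\frac{uv}{16}.
$$
Lemma 3 now yields the lower bound $\mathbb E[uv]/32$.

Next let $u$ be feasible for $V$. Let $P'$ have $e=\hat e$ and $\mu=\hat\mu+u/8$. This law belongs to the class. Bounding the Kullback–Leibler divergence between Bernoulli laws by their $\chi^2$ divergence gives
$$
n\,\mathrm{KL}(P'\|P_*)\le n\,\mathbb E\Big[2T\,\frac{u^2/64}{3/16}\Big]\le\frac16 .
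$$
By Pinsker's inequality, the two sample laws have total variation distance at most $1/2$. Le Cam's two-point inequality bounds the risk below by a quarter of $|\psi(P')-\psi(P_*)|=\mathbb E[u]/8$. Taking suprema finishes the proof. ∎

**Proof of Theorem 1.** By (4) and Lemma 1(b), $\mathbb E[2z|\Delta|]\le4B$. Together with (5) and Propositions 1 and 2, this bounds the absolute bias by $21B+V$.

The standard deviation of $\hat\psi_\tau$ is at most
$$
n^{-1/2}\Big(1+\mathbb E\big[e/(\hat e\vee\tau)^2\big]^{1/2}\Big).
$$
The expectation vanishes if $\tau=\infty$. Otherwise, $e\vee\tau\le2(\hat e\vee\tau)$ outside $G$, so Proposition 2 and Lemma 2 give
$$
\mathbb E\frac e{(\hat e\vee\tau)^2}\le4\,\mathbb E\frac1{e\vee\tau}+\frac{16F(\tau)}\tau\le20\,\mathbb E\frac1{T\vee\tau}\le20\,nV^2 .
$$
Since $\sqrt{20}<5$, the upper bound follows.

Pilots as in Proposition 3 exist because $\mathcal X$ is Borel isomorphic to $(0,1)$. For the remaining term, take $e=\hat e=1/2$ and $\mu=\hat\mu=\mathbf 1_S$. Compare $P_X(S)=1/2$ with $P_X(S)=1/2+1/(4\sqrt n)$, keeping the conditional laws on $S$ and $S^c$ fixed. The divergence between the sample laws is at most $1/4$, so the two-point inequality gives $R_n\ge1/(16\sqrt n)$. ∎

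**Proof of Corollary 1.** Since $\varepsilon^2\ge1/n$, we have $\tau_2\le1$. Solving $g(t)\asymp1/n$ gives the stated orders of $\tau_2$. Direct integration gives $\mathbb E[1/(T\vee t)]\asymp\Lambda_\gamma(1/t)^2$ for $0<t\le1$, and Lemma 2 then gives the order of $V$. In the uniform model,
$$
B=\varepsilon\,\mathbb E\min\{1,\delta/T\}=\varepsilon\delta\,\mathbb E[1/(T\vee\delta)] .
$$

For $p=2$, write $T=s^{1/\gamma}/4$ with $s$ uniform on $(0,1)$. Put $a=2\alpha/\gamma$ and $c=2\kappa/\gamma$. Up to constant factors, $B$ is the supremum of $\int uv$ over $[0,1]$-valued functions satisfying
$$
\int s^au^2\le\varepsilon^2=x^{1+a},\qquad\int s^cv^2\le\delta^2=y^{1+c}.
$$
By symmetry, assume $x\le y$. Let $J=\int_0^y(s\vee x)^{-a}\,ds$, so that $J\ge\max\{x^{1-a},y^{1-a}\}$. Every feasible pair satisfies
$$
\int(s\vee x)^au^2\le2\varepsilon^2,\qquad\int(s\vee x)^{-a}v^2\le J+y^{-a-c}\delta^2\le2J .
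$$
Hence $\int uv\le2\varepsilon\sqrt J$. Conversely, $v=\mathbf 1_{(0,y)}$ and $u=\varepsilon J^{-1/2}(s\vee x)^{-a}v$ are feasible and give $\int uv=\varepsilon\sqrt J$. Finally, $\varepsilon\sqrt J\asymp x\Lambda_a(y/x)$. ∎

### 4.2 Proof of Theorem 2 and Theorem 3

Throughout this subsection, the model is treated, Hellinger or uniform. We discard strata of probability zero. For $k\ge1$, define
$$
\pi_k=P_X(S_k),\quad \nu_k=\mathbb E[e;S_k],\quad\lambda_k=n\nu_k,\quad \theta_k=\frac{\mathbb E[(e/\hat e)\Delta;S_k]}{\mathbb E[e/\hat e;S_k]} .
$$
Let $D_k$ be the $L^p$ norm of $e^\kappa-\hat e^\kappa$ under $P_X(\cdot\mid S_k)$. We summarize the two pilot errors in a stratum by
$$
u_k=\big(\mathbb E[e\Delta^2;S_k]/\nu_k\big)^{1/2},\qquad v_k=\min\{1,\,4D_k/t_k^\kappa\}.
$$
Set $u_0=0$ and $v_0=1$. Let $\bar u$ and $\bar v$ be the functions equal to $u_k$ and $v_k$ on $S_k$. Both take values in $[0,1]$. Call a stratum *reliable* if $v_k<1$.

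**Proposition 4.** *We have $\|e^\alpha\bar u\|_p\le\varepsilon$ and $\|e^\kappa\bar v\|_p\le9\delta$. Every reliable stratum satisfies*
$$
t_k\pi_k/2\le\nu_k\le3t_k\pi_k,\qquad \mathbb E[e;S_k\cap\{e>2\hat e\}]\le t_k\pi_kv_k^2 .\tag{6}
$$

*Proof.* If $\alpha=1/2$, then $\mathbb E[e\bar u^2]\le\mathbb E[e\Delta^2]\le\varepsilon^2$. If $p=\infty$, then $u_k\le\varepsilon$. This is the only step of the proof of Theorem 2 that fails in the marginal model.

For $k\ge1$, the conditional $L^p$ norm of $e^\kappa v_k$ on $S_k$ is at most $(D_k+2t_k^\kappa)v_k\le9D_k$. On $S_0$, we have $e^\kappa=|e^\kappa-\hat e^\kappa|$. Combining the strata gives $\|e^\kappa\bar v\|_p\le9\delta$.

Now let $S_k$ be reliable. Since $1\le1/\kappa\le p$, Minkowski's inequality in $L^{1/\kappa}$ gives
$$
\big|(\nu_k/\pi_k)^\kappa-\mathbb E[\hat e\mid S_k]^\kappa\big|\le D_k<t_k^\kappa/4 .
$$
The first part of (6) follows because $\mathbb E[\hat e\mid S_k]\in[t_k,2t_k]$. On $S_k\cap\{e>2\hat e\}$, we have $e>t_k$ and $e^\kappa\le4(e^\kappa-\hat e^\kappa)$. Thus
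$$
e/t_k\le(e/t_k)^{2\kappa}\le16\,(e^\kappa-\hat e^\kappa)^2/t_k^{2\kappa}
$$
on that set. Integration proves the second part. ∎

To obtain both theorems from one argument, we work on an arbitrary union $H=\bigcup_{k\in I}S_k$ of strata. Put
$$
\hat\psi_H=\mathbb P_n[\hat\mu\mathbf 1_H]+\sum_{k\in I}\frac{N_k}n\hat\theta_k,\qquad\psi_H=\mathbb E[\mu;H].
$$
Call a number $W>0$ *admissible for $H$* if it has the following two properties:

- $W\ge\sqrt{P_X(H)/n}$;
- $W\ge\mathbb E[u]$ for every function $0\le u\le\mathbf 1_H$ with $\mathbb E[eu^2]\le1/n$.

Let $\mathcal G$ be generated by the stratum labels and treatment indicators of all observations, and let $m_k=\mathbb E[\hat\theta_k\mid\mathcal G]$. Given $\mathcal G$, the $\hat\theta_k$ are independent. Each is computed from $M_k$ independent draws from the treated population in $S_k$. Lemma 4, with weights $t_k/\hat e$, gives for $k\ge1$
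$$
|\theta_k|,|m_k|\le2u_k,\qquad|m_k-\theta_k|\le\frac4{1+M_k},\qquad \mathbb E[(\hat\theta_k-\theta_k)^2\mid\mathcal G]\le\frac{16}{M_k\vee1}.\tag{7}
$$
The case $M_k=0$ follows from $|\theta_k|\le1$.

Let $I_+$ contain the reliable indices in $I$, and $I_-$ the others. Then $\hat\psi_H-\psi_H=Q_1+\dots+Q_5$, where
$$
\begin{aligned}
Q_1&=(\mathbb P_n-\mathbb E)\Big[\hat\mu\mathbf 1_H+\sum_{k\in I_+}\theta_k\mathbf 1_{S_k}\Big],&
Q_2&=\sum_{k\in I}\frac{N_k}n(\hat\theta_k-m_k),\\
Q_3&=\sum_{k\in I_+}\frac{N_k}n(m_k-\theta_k),&
Q_4&=\sum_{k\in I_+}\mathbb E[\theta_k-\Delta;S_k],\\
Q_5&=\sum_{k\in I_-}\Big(\frac{N_k}nm_k-\mathbb E[\Delta;S_k]\Big).
\end{aligned}
$$
The first three terms come from sampling.

**Proposition 5.** *If $W$ is admissible for $H$, then $\mathbb E|Q_1|\le2W$, $\mathbb E|Q_2|\le12W$ and $\mathbb E|Q_3|\le104W$.*

*Proof.* The function in $Q_1$ is bounded in absolute value by $2\cdot\mathbf 1_H$. This gives the first bound.

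For $Q_2$, the stratum $S_0$ contributes nothing. Put $h_k=\min\{\lambda_k,1/\lambda_k\}$ and $\sigma^2=\sum_{k\in I\setminus\{0\}}\pi_k^2h_k$. Conditional independence, (7) and Lemma 5 give
$$
\mathbb EQ_2^2\le16\sum_{k\in I\setminus\{0\}}\mathbb E\Big[\frac{N_k^2}{n^2M_k};M_k\ge1\Big]\le64\Big(\frac{P_X(H)}n+\sigma^2\Big).
$$
If $\sigma>0$, let $u=\pi_kh_k/\sigma$ on each $S_k$ with $k\in I\setminus\{0\}$, and let $u=0$ elsewhere. On such a stratum, $u\le\sqrt{h_k}\le1$. Moreover,
$$
\mathbb E[u]=\sigma,\qquad n\,\mathbb E[eu^2]=\sigma^{-2}\sum_k\lambda_k\pi_k^2h_k^2\le1 .
$$
Hence $\sigma\le W$ and $\mathbb E|Q_2|\le8\sqrt2\,W\le12W$.

For $Q_3$, (6), (7) and Lemma 5 give
$$
\mathbb E|Q_3|\le4\sum_{k\in I_+}\min\Big\{\pi_k,\frac2{nt_k}\Big\}.
$$
Let $t_*=1/(6nW)$. The terms with $t_k>t_*$ are dominated by a geometric series and sum to at most $4/(nt_*)=24W$.

Let $H'$ be the union of the remaining strata in $I_+$, and suppose $P_X(H')>2W$. The function $u=2W\mathbf 1_{H'}/P_X(H')$ is then at most $1$. By (6),
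$$
\mathbb E[eu^2]\le\frac{12t_*W^2}{P_X(H')}<\frac1n .
$$
But $\mathbb E[u]=2W$, which contradicts admissibility. Thus $P_X(H')\le2W$, and $\mathbb E|Q_3|\le4(24+2)W$. ∎

The last two terms come from the pilot errors.

**Proposition 6.** *We have $|Q_4|\le66B$ and $\mathbb E|Q_5|\le27B$.*

*Proof.* Let $U=2\bar u+|\Delta|$. Then $U\le3$, and $\|e^\alpha U\|_p\le3\varepsilon$ by Proposition 4. Since $\bar v=1$ on unreliable strata, (7) and Lemma 1(b) give
$$
\mathbb E|Q_5|\le\mathbb E[U\bar v]\le27B .
$$

For $Q_4$, the definition of $\theta_k$ implies
$$
\mathbb E[\theta_k-\Delta;S_k]=\mathbb E[(1-e/\hat e)(\theta_k-\Delta);S_k].
$$
Where $e\le2\hat e$, we have $|1-e/\hat e|\le2z$. By (4), these points contribute at most $2\,\mathbb E[Uz]\le12B$ over all strata.

Where $e>2\hat e$, we have $|1-e/\hat e|\le e/t_k$. By Cauchy–Schwarz, (6) and (7), the contribution from $S_k$ is at most
$$
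\frac1{t_k}\,\mathbb E[e(\theta_k-\Delta)^2;S_k]^{1/2}\,\big(t_k\pi_kv_k^2\big)^{1/2}\le\frac{3u_k\sqrt{\nu_k}\,\sqrt{t_k\pi_k}\,v_k}{t_k}\le6\pi_ku_kv_k .
$$
These contributions sum to at most $6\,\mathbb E[\bar u\bar v]\le54B$. ∎

**Proof of Theorem 2.** Propositions 5 and 6 show that, for every admissible $W$,
$$
\mathbb E|\hat\psi_H-\psi_H|\le120\,(B+W).\tag{8}
$$
Take $H=\mathcal X$. The choice $u=n^{-1/2}$ in (2) shows that $V_0\ge n^{-1/2}$. Together with Lemma 1(c), this makes $V_0$ admissible and proves the first claim.

If $\alpha=1/2$ and $\varepsilon^2\ge1/n$, the first constraint defining $V$ follows from the second. Then $V=V_0$, and Theorem 1 gives the second claim. ∎

**Proof of Theorem 3.** Fix $K\ge1$. Let $H$ be the union of all unreliable strata and all strata with $k>K$. This set depends on $n$ through the pilots.

*The contribution of $H$.* Since $e>0$ and $\|e^\kappa\bar v\|_p\le9\delta\to0$, the total probability of the unreliable strata tends to zero. Also, $\hat e\to e$ in probability, so
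$$
\limsup_nP_X(H)\le P(e\le2^{1-K}).
$$
Integrability of $1/e$ shows that $\rho_K=\limsup_n\mathbb E[1/e;H]$ tends to zero as $K\to\infty$.

Unless $H$ is null, $W=(\mathbb E[1/e;H]/n)^{1/2}$ is admissible by Cauchy–Schwarz. Moreover, $\mathbb E[\varphi;H]=\psi_H$ and $\mathbb E[\varphi^2;H]\le2\,\mathbb E[1/e;H]$. Hence (8) gives
$$
\limsup_n\sqrt n\;\mathbb E\big|\hat\psi_H-\mathbb P_n[\varphi\mathbf 1_H]\big|\le122\sqrt{\rho_K}.\tag{9}
$$

*The contribution of $H^c$.* This set consists of at most $K$ reliable strata, on which $\hat e>2^{-K}$. Direct substitution gives
$$
\hat\psi_{H^c}-\mathbb P_n[\varphi\mathbf 1_{H^c}]=\mathbb P_nf+\sum_{S_k\subseteq H^c}\hat\theta_k\zeta_k,
$$
where $\zeta_k=\mathbb P_n[\mathbf 1_{S_k}(1-A/\hat e)]$ and
$$
f=\mathbf 1_{H^c}\Big[\Delta\Big(\frac A{\hat e}-1\Big)+A(Y-\mu)\Big(\frac1{\hat e}-\frac1e\Big)\Big].
$$
We have $|\mathbb Ef|\le2^K\mathbb E[z|\Delta|]\le2^{K+1}B$. Since $\Delta$ and $e-\hat e$ tend to zero in probability, dominated convergence gives
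$$
\mathbb Ef^2\le2\cdot4^K\big(\mathbb E\Delta^2+\mathbb E[(e-\hat e)^2/e]\big)\to0 .
$$
Thus $\mathbb E|\mathbb P_nf|=o(n^{-1/2})$.

In all three models, $\mathbb E[e\Delta^2]\le\varepsilon^2$ and $\|e-\hat e\|_2\le2\delta$. Using (7) and $\mathbb E[1/(1+M_k)]\le1/\lambda_k$, we obtain
$$
\mathbb E\hat\theta_k^2\le\frac{64(\varepsilon^2+1/n)}{\nu_k},\qquad\mathbb E\zeta_k^2\le4^K\pi_k(4\delta^2+1/n).
$$
By (6), $\nu_k\ge2^{-K-1}\pi_k$. For a constant $C_K$ depending only on $K$, it follows that
$$
\mathbb E|\hat\theta_k\zeta_k|\le C_K(\varepsilon+n^{-1/2})(\delta+n^{-1/2}).
$$
The constants $u=\varepsilon$ and $v=\delta$ are feasible in (2), so $\varepsilon\delta\le B$. The last bound is therefore $o(n^{-1/2})$.

Combine these estimates with (9) and let $K\to\infty$. This proves the expansion, and the central limit theorem gives the limit law. ∎

### 4.3 Proof of Theorem 4

Since $\gamma>1$, we have $V\le(\mathbb E[1/T]/n)^{1/2}\lesssim n^{-1/2}$. At $\delta=0$, we have $B=0$. Theorem 1 and Table 2 therefore give the first assertion.

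For the second, identify $\mathcal X$ with $(0,1)$, let $X$ be uniform, and put $T=X^{1/\gamma}/4$. Define $t$ and $s$ by
$$
s=(4t)^\gamma,\qquad st=\eta^2 .
$$
For large $n$, we have $t<1/4$. Let $S=(0,s)$, so that $T\le t$ on $S$. Take $\hat\mu=0$, with $\hat e=2t$ on $S$ and $\hat e=1/2$ elsewhere. All the laws below have binary outcomes, and $(e,\mu)=(1/2,0)$ outside $S$.

Let $P_*$ have $(e,\mu)=(2t,1/2)$ on $S$. Then $P_*\in\mathcal P(1,0)$. On $S$, consider also the random pair
$$
(e_\omega,\mu_\omega)=\begin{cases}(1,\,1-t)&\text{with probability }t/(1-t),\\ (t,\,0)&\text{otherwise.}\end{cases}
$$
It satisfies $\mathbb E_\omega e_\omega=2t$ and $\mathbb E_\omega[e_\omega\mu_\omega]=t$, matching $P_*$. However, $\mathbb E_\omega\mu_\omega=t$.

The random laws of Lemma 3 satisfy Assumption 1 because $e_\omega\ge T$. Their squared outcome and propensity errors have means $st(1-t)$ and $st(1-2t)$, both smaller than $\eta^2$. Each has variance at most $1/L$, where $L$ is the number of cells. These laws therefore belong to $\mathcal P(\eta,\eta)$ with probability tending to one as $L\to\infty$.

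Lemma 3 bounds the risk over the union below by
$$
\frac s2\Big(\frac12-t\Big)\ge\frac s8\asymp\eta^{2\gamma/(\gamma+1)}=n^{-\frac12+\frac1{2(\gamma+1)^2}}.\qquad∎
$$

## Appendix

We first record how feasible points of (2) can be built from functions of the covariate.

**Lemma 1.**

*(a) The suprema in (2) are unchanged if $u$ and $v$ must be functions of $T$.*

*(b) Under Assumption 1, let $U$ and $Z$ be functions of $X$ with $0\le U\le c_1$, $0\le Z\le c_2$, $\|e^\alpha U\|_p\le c_1\varepsilon$ and $\|e^\kappa Z\|_p\le c_2\delta$. Then $\mathbb E[UZ]\le c_1c_2B$.*

*(c) Under Assumption 1, if $0\le U\le1$, $\|e^\alpha U\|_p\le\varepsilon$ and $\mathbb E[eU^2]\le1/n$, then $\mathbb E[U]\le V$.*

*Proof.* For (a), replace $u$ by $\mathbb E[u^2\mid T]^{1/2}$, and likewise $v$. The constraints remain valid, and conditional Cauchy–Schwarz shows that neither objective decreases.

Assumption 1 says that $e(X)$ stochastically dominates $T$. The quantile coupling gives a copy of $T$ with $T\le e(X)$, on an extension of the probability space. Then $(U/c_1,Z/c_2)$ is feasible for $B$ in (b), and $U$ is feasible for $V$ in (c). ∎

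The next lemma evaluates $V$.

**Lemma 2.** *If $\tau_2<\infty$ and $\sigma^2=n^{-1}\mathbb E[1/(T\vee\tau_2)]$, then $\sigma\le V\le\sqrt2\,\sigma$.*

*Proof.* Let $u=1/(n\sigma(T\vee\tau_2))$. Then $\mathbb E[u]=\sigma$ and $\mathbb E[(T\vee\tau_2)u^2]=1/n$. Since $\sigma^2\ge F(\tau_2)/(n\tau_2)$, we have $u\le(n\tau_2F(\tau_2))^{-1/2}$.

Right-continuity gives $g(\tau_2)\ge1/n$. For $p=\infty$, this implies $u\le\varepsilon$. For $p=2$, it implies $u\le1$ and $\mathbb E[T^{2\alpha}u^2]\le\tau_2^{2\alpha-1}/n\le\varepsilon^2$. Thus $u$ is feasible and $V\ge\sigma$.

Conversely, let $u$ be feasible and let $t<\tau_2$. If $\alpha=0$, then $t\,\mathbb E[u^2;T\le t]\le g(t)<1/n$. If $\alpha=1/2$, finiteness of $\tau_2$ forces $\varepsilon^2\ge1/n$, so again $t\,\mathbb E[u^2;T\le t]\le tF(t)<1/n$. Letting $t\uparrow\tau_2$ gives $\mathbb E[(T\vee\tau_2)u^2]\le2/n$. Cauchy–Schwarz yields $\mathbb E[u]\le\sqrt2\,\sigma$. ∎

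The lower bounds use the following form of the random partition argument.

**Lemma 3.** *Let $P_X$ be nonatomic and the outcomes binary. Let $P_*$ have covariate law $P_X$ and functions $(e_*,\mu_*)$. Let $\omega$ be a random variable with finitely many values, and suppose that the pairs $(e_\omega,\mu_\omega)$ satisfy, pointwise,*
$$
\mathbb E_\omega e_\omega=e_*,\qquad\mathbb E_\omega[e_\omega\mu_\omega]=e_*\mu_* .
$$
*Partition $\mathcal X$ into $L$ cells of equal probability. Let $P^{(L)}$ be the random law that uses an independent copy of $\omega$ in each cell. Suppose that a class $\mathcal P$ contains $P_*$, and contains $P^{(L)}$ with probability tending to one as $L\to\infty$. Then every estimator satisfies*
$$
\sup_{P\in\mathcal P}\mathbb E_P|\hat\psi-\psi(P)|\ge\tfrac12|\bar\psi-\psi(P_*)|,\qquad\bar\psi=\mathbb E\,\mathbb E_\omega\mu_\omega(X).
$$

*Proof.* We may assume $\hat\psi\in[0,1]$. Draw $P^{(L)}$ and then a sample from it. With probability at least $1-n^2/L$, the covariates fall in distinct cells. Given such covariates, the pairs $(A_i,Y_i)$ are independent and have the same conditional laws as under $P_*$. The two sample laws are therefore within $n^2/L$ in total variation.

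The variable $\psi(P^{(L)})$ has mean $\bar\psi$ and variance at most $1/L$. Letting $L\to\infty$ shows that the worst-case risk is at least $\mathbb E_{P_*}|\hat\psi-\bar\psi|$. It is also at least $\mathbb E_{P_*}|\hat\psi-\psi(P_*)|$. Average the two bounds and apply the triangle inequality. ∎

The last two lemmas concern a single stratum.

**Lemma 4.** *Let $(X_i,R_i)_{i\le j}$ be independent and identically distributed, with $j\ge1$ and $|R_i|\le1$. Let $w_i=w(X_i)\in[1/2,1]$. Put*
$$
\hat\theta=\frac{\sum_iw_iR_i}{\sum_iw_i},\qquad\theta=\frac{\mathbb E[w_1R_1]}{\mathbb E[w_1]},\qquad d=\mathbb E\big|\mathbb E[R_1\mid X_1]\big| .
$$
*Then $|\theta|,|\mathbb E\hat\theta|\le2d$, $\ \mathbb E(\hat\theta-\theta)^2\le16/j$, and $|\mathbb E\hat\theta-\theta|\le2/j$.*

*Proof.* The first bounds follow by conditioning on the covariates, since any two weights differ by a factor of at most two.

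Let $\xi_i=w_i(R_i-\theta)$, which is centered and bounded by $2$. With bars denoting averages, $\hat\theta-\theta=\bar\xi/\bar w$. This gives the second bound. Finally, $\operatorname{Var}w_1\le1/16$, so
$$
|\mathbb E\hat\theta-\theta|=\Big|\mathbb E\Big[\bar\xi\Big(\frac1{\bar w}-\frac1{\mathbb Ew_1}\Big)\Big]\Big|\le4\,\mathbb E\big[|\bar\xi|\,|\bar w-\mathbb Ew_1|\big]\le\frac2j.\qquad∎
$$

**Lemma 5.** *Let $N$ and $M$ count the occurrences of an event and of a subevent in $n$ independent trials. Let their probabilities be $\pi\ge\nu>0$, and put $\lambda=n\nu$. Then $\mathbb E[1/(1+M)]\le1/\lambda$, and*
$$
\mathbb E\frac N{n(1+M)}\le\pi\min\{1,1/\lambda\},\qquad\mathbb E\Big[\frac{N^2}{n^2M};M\ge1\Big]\le\frac{4\pi}n+4\pi^2\min\{\lambda,1/\lambda\}.
$$

*Proof.* Let $M'$ be the count of the subevent with one trial removed. Then $M'\le M$, and
$$
\mathbb E\frac1{1+M'}=\frac{1-(1-\nu)^n}{n\nu}\le\min\{1,1/\lambda\}.
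$$
This proves the first bound. For the second, write $N$ as a sum of indicators. In each summand, remove the corresponding trial from $M$ and use independence.

Given $M$, the variable $N-M$ is binomial with at most $n$ trials and success probability at most $\pi$. Its conditional second moment is at most $n^2\pi^2+n\pi$. Also,
$$
\mathbb E[1/M;M\ge1]\le\min\{1,\lambda,2/\lambda\}.
$$
The third bound follows from $N^2/M\le2M+2(N-M)^2/M$. ∎
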